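\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Reach}{\mathcal R}
\newcommand{\M}{\mathsf M}

\title{Noncomputable Bracket Depth in Local Projected\\
Controllability of Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goncharova, Pogodaev and Staritsyn gave a Lie rank condition which is
sufficient for local projected controllability (LPC) of driftless nonlocal
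continuity equations. They left open the length of the brackets required,
the size of the reachable neighborhood, and the existence of complementary
necessary conditions. We show that the first two admit no computable
worst-case bounds. This holds for one fixed softmax attention head with two
controls in its value matrix, observed through one coordinate of the
barycenter. Only the initial measure varies; it is a trigonometric image of
the uniform measure on finitely many tori. For measures with a given finite
number of atoms, by contrast, the bracket length is computably bounded. For
attention systems with rational data, such initial measures and observables
polynomial in the moments, we determine the exact complexity of the problem:
the rank condition is $\Sigma^0_1$-complete, LPC is $\Sigma^0_2$-complete,
and small-time LPC is $\Pi^0_3$-complete. The last two results use a
nonlinear observable with values in $\R^2$. In particular, LPC remains
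undecidable with an oracle for the rank condition.
\end{abstract}

\noindent\textbf{Keywords:} nonlocal continuity equation, projected
controllability, degree of nonholonomy, self-attention, undecidability

\smallskip
\noindent\textbf{MSC Classification:} 93B05, 93B27, 35Q49, 03D35, 03D55

\section{Introduction}

Testing a Lie rank condition is a search: one lists the brackets in order of
length and stops when their values span the target space. For polynomial
systems in $\R^n$, the search can be cut off at a length known in advance.
This is what turns the condition into a decision procedure.

Goncharova, Pogodaev and Staritsyn~\cite{GPS} extended the rank test to
nonlocal continuity equations, with self-attention as the guiding example.
The state is a probability measure $\mu$, and one wants to steer an
observable $g(\mu)\in\R^N$ to all values near the initial one. This property
is called \emph{local projected controllability} (LPC). It holds if the
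derivatives of $g$ along the iterated brackets span $\R^N$. In
\cite[Remark~1 and Section~7]{GPS}, the authors note that they have no bound
on the length of these brackets and no estimate of the reachable neighborhood
or of the control time. They also ask about necessary conditions and about
networks of finite depth.

We consider the following question: \emph{if the attention weights, the
initial measure and the observable are given by explicit formulas, can these
quantities be bounded by any algorithm, and can the rank condition be
completed to an effective criterion for LPC?} Both answers are negative.

\subsection{Background and related results}

\paragraph{Bracket length in finite dimensions.}
Gabrielov~\cite{Gabrielov} bounded the degree of nonholonomy of polynomial
vector fields in terms of their degree and the dimension. Such bounds rest on
finiteness properties which extend to Noetherian functions, including
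exponentials~\cite{GK}. Some restriction on the coefficients is essential,
since a whole computation can be written into the Taylor coefficients of an
arbitrary computable analytic function. Our data involve only exponentials,
trigonometric polynomials and finitely many integers. For hardness and
undecidability results on other control problems, see~\cite{Sontag,BT}.

\paragraph{Brackets of nonlocal fields.}
The bracket calculus of~\cite{GPS} has a counterpart on the Wasserstein space
in~\cite{BHPT}. An example there uses $k$ fields and $k+1$ groups of agents,
and a signal crosses the hierarchy through a bracket of length $k$. For
finitely many tokens, generic controllability is proved
in~\cite{AL} for equivariant fields and in~\cite{MB} for two single-head
attention fields. The latter paper also tests the rank condition by
generating brackets. We know of no earlier result which rules out a
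computable bound on the bracket length for nonlocal fields with explicit
kernels.

\paragraph{Transformers as computers.}
Transformers are Turing-complete with hard attention~\cite{PBM} and, through
a simulation of counter machines, with softmax attention~\cite{JHZL}.
Undecidability of the emptiness of their languages is proved in~\cite{SKKZL}.
These constructions use nonanalytic feed-forward layers, together with either
autoregressive decoding or a search over all input words. Here there is one
analytic attention head and nothing else, and the computation is carried out
by the Lie brackets at a single measure.

\paragraph{Ideas used in the construction.}
Storing counters in exponents goes back to Minsky~\cite{Minsky} and
Conway~\cite{Conway}. Representing a Collatz-type map by a linear operator on
series goes back to Berg and Meinardus~\cite{BM}. The Fourier expansion of
$e^{\cos x}$ is a familiar tool for attention on the circle~\cite{GLPR}. The
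controls in Theorem~\ref{thm:time} come from the moment method of Fattorini
and Russell~\cite{FR}.

\subsection{Main results}

Our basic observation is that one softmax head, acting on a continuum of
tokens with sinusoidal positional encodings, can execute a step of a counter
machine \emph{exactly} on Fourier modes (Lemma~\ref{lem:head}).

Theorem~\ref{thm:depth} associates with each machine and input an attention
system with two controls, observed through one coordinate of the barycenter.
If the machine halts after $K$ steps, the shortest useful bracket has length
exactly $K+1$, and the radius reachable in unit time is at most $e/(K+1)!$.
Otherwise the observable cannot move. Hence neither the length nor the radius
has a computable bound.

Theorem~\ref{thm:time} concerns systems which the rank condition misses. For
an observable in $\R^2$, polynomial in the moments, it describes exactly the
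horizons at which LPC holds, in terms of the integers that a machine
\emph{never} prints. In these systems LPC may hold in arbitrarily small time,
yet it is never achieved by piecewise-constant controls.

Theorem~\ref{thm:complete} shows that the two constructions are optimal in
the arithmetical hierarchy. For the rational attention problems of
Definition~\ref{def:rational}, the rank condition, LPC and small-time LPC are
complete at its first, second and third levels, respectively.

Finally, the bracket length is computably bounded for a given finite number
of tokens (Proposition~\ref{prop:finite}), whereas for pair interactions with
rational trigonometric kernels it has no computable bound already in the
plane (Proposition~\ref{prop:plane}). All our lower bounds are worst-case
statements; we claim nothing about generic weights.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:dynamics}
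constructs the attention head, and Section~\ref{sec:main} states the
theorems. The planar example is in Section~\ref{sec:plane}. The proofs are
given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

All measures on $\R^n$ are compactly supported probability measures, and
$\langle\phi\rangle(\mu)\doteq\int\phi\dd\mu$. Integrals over powers of
$\T\doteq\R/2\pi\Z$ refer to the normalized Lebesgue measure.

\subsection{Projected controllability and bracket depth}

Given nonlocal vector fields (NVFs) $V_j(q,\mu)\in\R^n$, consider
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\operatorname{div}\Bigl(\sum_{j=1}^m
u_j(t)V_j(\cdot,\mu_t)\,\mu_t\Bigr)=0,\qquad \mu_0=\vartheta,
\end{equation}
with measurable controls $u\colon[0,T]\to U\doteq[-1,1]^m$. As
in~\cite{GPS}, the solution is $\mu_t^u=(\Xi_t)_\sharp\vartheta$, where
$\Xi_t$ is the characteristic flow. For an observable $g$ with values in
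$\R^N$, let $\Reach_T$ be the set of all values $g(\mu_T^u)$. Since $0\in U$,
these sets increase with $T$. Put
\[
(L_jf)(\mu)\doteq\frac{\mathrm d}{\mathrm d\varepsilon}
\Big|_{\varepsilon=0}
f\bigl([\mathrm{id}+\varepsilon V_j(\cdot,\mu)]_\sharp\mu\bigr).
\]
The \emph{length} of an iterated commutator of the $L_j$ is the number of
occurrences of the generators in it.

\begin{definition}
The system is \emph{LPC in time $T$} if $\Reach_T$ contains a neighborhood of
$g(\vartheta)$. It is \emph{LPC} if this holds for some $T>0$, and
\emph{small-time LPC} if it holds for all $T>0$. The \emph{bracket depth} is
the least $k$ such that the vectors $(Zg)(\vartheta)$, with $Z$ a commutator
of length at most $k$, span $\R^N$; it is infinite if there is no such $k$.
The \emph{rank condition} says that the depth is finite.
\end{definition}

By \cite[Theorem~2]{GPS}, for smooth data the rank condition implies
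small-time LPC with piecewise-constant controls. By a \emph{network with $L$
layers} we mean $L$ steps of the scheme
$\mu^{k+1}=[\mathrm{id}+h\sum_ju_j^kV_j(\cdot,\mu^k)]_\sharp\mu^k$, with
$\mu^0=\vartheta$, any $h>0$ and any $u^k\in U$.

\subsection{Counter machines}

A \emph{counter machine} $\M$ has counters $c_1,\dots,c_d\in\Z_{\ge0}$ and a
finite set $S$ of instructions, one of which is initial. Each instruction has
one of the following forms:
\begin{itemize}
\item increase $c_l$ by one and go to $v'$;
\item if $c_l=0$, go to $v'$; otherwise decrease $c_l$ by one and go to $v''$;
\item print $c_1$ and go to $v'$;
\item stop.
\end{itemize}
We require $v'\ne v''$, which can be arranged by duplicating instructions. On
\emph{input} $p\in\Z_{\ge0}$, the counters start at $(p,0,\dots,0)$. The
machine \emph{halts after $K$ steps} if it arrives at a stop instruction at
step $K$.

A property is $\Sigma^0_k$ (respectively, $\Pi^0_k$) if it is given by a
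decidable predicate preceded by $k$ alternating blocks of integer quantifiers,
starting with $\exists$ (respectively, $\forall$). Completeness refers to
computable many-one reductions. We use three standard facts; see
\cite[Chapters~11 and~14]{Minsky} and \cite[Chapter~IV]{Soare}.
\begin{itemize}
\item[(F1)] There is a machine whose set of halting inputs is
$\Sigma^0_1$-complete.
\item[(F2)] It is undecidable whether a two-counter machine halts on input $0$.
\item[(F3)] There is a machine which, on input $p$, prints exactly the
elements of the $p$-th recursively enumerable set $W_p\subset\Z_{>0}$. The
property ``$W_p\ne\Z_{>0}$'' is $\Sigma^0_2$-complete, and the property
``$\Z_{>0}\setminus W_p$ is infinite'' is $\Pi^0_3$-complete.
\end{itemize}

\section{Self-attention dynamics on the space of measures}\label{sec:dynamics}

\subsection{Conventions}

For $A,B\in\R^{n\times n}$, the single-head \emph{attention field} is
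\[
\mathfrak A_{A,B}(q,\mu)\doteq
\frac{\int e^{\langle Aq,q'\rangle}Bq'\dd\mu(q')}
     {\int e^{\langle Aq,q'\rangle}\dd\mu(q')}.
\]
This is the field of \cite[Section~5]{GPS}, with the query map, the key map
and the scaling factor merged into $A$.

\begin{definition}\label{def:rational}
A \emph{trigonometric context} is a measure $\vartheta=(F_0)_\sharp\omega$,
where $\omega$ is the uniform probability measure on $\Omega=S\times\T^r$,
the set $S$ is finite, and $F_0\colon\Omega\to\R^n$ is, on each torus, a
trigonometric polynomial with rational coefficients. An observable is
\emph{polynomial} if its components are polynomials with rational
coefficients in finitely many moments of $\mu$. A \emph{rational attention
problem} consists of fields $V_j=\mathfrak A_{A_j,B_j}$ with rational
matrices, a trigonometric context and a polynomial observable.
\end{definition}

Each such problem is specified by finitely many integers.

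\subsection{Lifting to a space of maps}

We use the lift of~\cite{GPS}, restricted to the support of $\vartheta$. Let
$\vartheta=(F_0)_\sharp\omega$, where $\omega$ is a probability measure on a
compact metric space $\Omega$ and $F_0$ is continuous. For
$F\in C(\Omega;\R^n)$, put
\[
\widehat V_j(F)\doteq V_j(F(\cdot),F_\sharp\omega),\qquad
\widehat g(F)\doteq g(F_\sharp\omega).
\]
For attention fields, the maps $\widehat V_j$ are smooth and Lipschitz on
bounded sets, and $\|\widehat V_j(F)\|_\infty\le\|B_j\|\,\|F\|_\infty$.
Therefore the equation
\begin{equation}\label{eq:lift}
\dot F_t=\sum_ju_j(t)\widehat V_j(F_t)
\end{equation}
has a unique solution on every interval $[0,T]$. Along the curve
$(F_t)_\sharp\omega$, the velocity is bounded and smooth in $q$, so its flow
$\Xi_t$ exists, and $F_t=\Xi_t\circ F_0$. Conversely, $\Xi_t\circ F_0$
solves~\eqref{eq:lift} for any characteristic flow. Thus
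$\mu_t^u=(F_t)_\sharp\omega$. The definition of $L_j$ gives
$\widehat{L_jf}=D\widehat f[\widehat V_j]$, whence
\begin{equation}\label{eq:brackets}
(Zg)(\vartheta)=D\widehat g(F_0)[\widehat Z(F_0)],
\end{equation}
where $\widehat Z$ is the Lie bracket of the $\widehat V_j$ corresponding to
the commutator $Z$.

Our examples reduce, on invariant affine subspaces, to systems of the
following kind. For $u=(u_1,u_2)$, put
\[
\sigma(t)\doteq\int_t^Tu_2(s)\dd s,\qquad
J_k(u)\doteq\int_0^Tu_1(t)\sigma(t)^k\dd t.
\]

\begin{lemma}\label{lem:affine}
Let $\Pi$ be a bounded operator on a Banach space $Y$, and let $w\in Y$,
$\ell\in Y^*$ and $\gamma_k\doteq\ell(\Pi^kw)$. Consider
$\dot y=u_1w+u_2\Pi y$, $y(0)=0$, with the observable $\ell$.
\begin{enumerate}
\item[(a)] The terminal state is $y(T)=\sum_{k\ge0}J_k(u)\,\Pi^kw/k!$.
\item[(b)] The bracket depth is $1+\inf\{k\colon\gamma_k\ne0\}$. An Euler
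scheme whose number of steps is less than this depth leaves $\ell$ equal to
zero.
\item[(c)] If all $\gamma_k\ge0$, then $\Reach_T=[-\rho_T,\rho_T]$, where
$\rho_T=\sum_{k\ge0}\gamma_kT^{k+1}/(k+1)!$.
\end{enumerate}
\end{lemma}

\subsection{An attention head which executes a program}\label{ssec:head}

A \emph{rule} is one of the following five partial maps of $\Z$, each of the
form $bj+r\mapsto aj+r$, $j\in\Z$:
\[
\begin{array}{c|ccccc}
&\text{keep}&\text{double}&\text{halve}&\text{odd}&\text{reset}\\\hline
\text{map}&j\mapsto j&j\mapsto2j&2j\mapsto j&2j+1\mapsto2j+1&j\mapsto0\\
(a,b,r)&(1,1,0)&(2,1,0)&(1,2,0)&(2,2,1)&(0,1,0)
\end{array}
\]
Consider a directed graph on a finite set $S$, with at most one edge for each
ordered pair of vertices. An \emph{ordinary} edge carries $d$ rules
$(a_l,b_l,r_l)$, at most one of which is ``odd''. It defines, coordinatewise,
a partial map of $\Z^d$. We also allow \emph{terminal} edges, which carry no
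rules.

Let $\Omega\doteq S\times\T^{d+1}$. For $x=(x_0,\dots,x_d)\in\T^{d+1}$ and
$\nu\in\Z^d$, write $\nu\cdot x\doteq\sum_{l=1}^d\nu_lx_l$. Define the score
of a query at $(v,x)$ against a key at $(v',x')$ by
\[
s_{vv'}(x,x')\doteq
\cos(x_0+r\cdot x-x_0'-r\cdot x')+\sum_{l=1}^d\cos(a_lx_l-b_lx_l')
\]
if $v'\to v$ is an ordinary edge. Put
$s_{vv'}(x,x')\doteq\sum_{l=0}^d\cos x_l'$ if it is a terminal edge, and
$s_{vv'}\doteq0$ if there is no edge $v'\to v$.

These are dot-product scores. Indeed, let $\Lambda$ consist of the $3d+2$
linear forms $0$, $x_0$, and $x_l$, $2x_l$, $x_0+x_l$ for $1\le l\le d$.
Define the positional encoding $\Phi\colon\Omega\to\R^{(6d+4)|S|}$ as follows:
it has one block for each vertex, the block $v$ of $\Phi(v,x)$ is
$(\cos\lambda(x),\sin\lambda(x))_{\lambda\in\Lambda}$, and its other blocks
vanish. Every score is a sum of terms
$\cos\lambda(x)\cos\lambda'(x')+\sin\lambda(x)\sin\lambda'(x')$ over distinct
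pairs $(\lambda,\lambda')\in\Lambda^2$. Hence there is a matrix $A_0$ with
entries in $\{0,1\}$ such that
\[
\langle A_0\Phi(v,x),\Phi(v',x')\rangle=s_{vv'}(x,x').
\]

Append to the positional coordinates finitely many further ones, called
\emph{channels}. Let $A$ be $A_0$ extended by zeros, and let $B$ map channels
to channels and have no other nonzero entries. At a point $F=(\Phi,f)$, the
lift of $\mathfrak A_{A,B}$ has no positional component, and its channel
component is $B\,\Pi f$, where
\begin{equation}\label{eq:Pi}
(\Pi f)(v,x)\doteq
\frac{\sum_{v'}\int e^{s_{vv'}(x,x')}f(v',x')\dd x'}
     {\sum_{v'}\int e^{s_{vv'}(x,x')}\dd x'}.
\end{equation}
The operator $\Pi$ on $C(\Omega)$ has a positive kernel, $\Pi1=1$ and
$\|\Pi\|=1$. Let $\phi_{v,\nu}$ be the function equal to
$\cos(x_0+\nu\cdot x)$ on the torus $\{v\}\times\T^{d+1}$ and to zero
elsewhere. These functions have mean zero and are pairwise orthogonal in
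$L^2(\omega)$.

\begin{lemma}\label{lem:head}
The function $\Pi\phi_{v',\nu}$ is a linear combination, with strictly
positive coefficients, of
\begin{itemize}
\item the functions $\phi_{v,\widetilde\nu}$, where $v'\to v$ is an ordinary
edge whose map is defined at $\nu$ and sends it to $\widetilde\nu$;
\item the indicators of $\{v\}\times\T^{d+1}$, where $v'\to v$ is a terminal
edge.
\end{itemize}
\end{lemma}

The \emph{graph of a machine} $\M$ has the instructions as its vertices. An
increment of $c_l$ gives an edge with the rule ``double'' in position $l$. A
test of $c_l$ gives two edges, with ``odd'' in position $l$ on the zero
branch and ``halve'' on the other branch. A print instruction gives an edge
to its successor. All unspecified rules are ``keep''. We encode the
configuration $(v;c_1,\dots,c_d)$ by the function
\[
[v;c]\doteq\phi_{v,(2^{c_1},\dots,2^{c_d})}.
\]
The number $2^{c_l}$ is odd exactly when $c_l=0$. By Lemma~\ref{lem:head},
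\emph{$\Pi$ sends the code of each non-halting configuration to a positive
multiple of the code of the next one.}

\begin{remark}[Smoothness]
In~\cite{GPS}, smoothness is required uniformly in $q\in\R^n$ and is obtained
for attention by a cutoff. Here it suffices to replace the query $Aq$ by
$\chi(Aq)Aq$, where $\chi\in C_c^\infty(\R^n)$ equals $1$ near
$A(\operatorname{spt}\vartheta)$. Since $\vartheta$ has compact support,
\cite[Lemma~1]{GPS} then applies. In our constructions $AB=0$, so $Aq$ is
constant along characteristics. The cutoff therefore changes neither the
brackets at $\vartheta$ nor the solutions, on any time interval.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Bracket depth and reachable radius}

\begin{theorem}[Depth equals running time]\label{thm:depth}
From a machine $\M$ with $d$ counters and instruction set $S$, one can compute
matrices $A,B_1,B_2\in\{0,1\}^{n\times n}$, $n=(6d+4)|S|+2$, and trigonometric
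contexts $\vartheta_p$, $p\ge0$, with the following property. Let
$V_j=\mathfrak A_{A,B_j}$, $j=1,2$, let $g=\langle q_n\rangle$ be the last
coordinate of the barycenter, and let $\vartheta=\vartheta_p$.
\begin{enumerate}
\item[(a)] If $\M$ does not halt on input $p$, then the rank condition fails
and $\Reach_T=\{0\}$ for all $T>0$.
\item[(b)] If $\M$ halts on input $p$ after $K$ steps, then the bracket depth
is $K+1$, no network with at most $K$ layers changes $g$, and
\begin{equation}\label{eq:radius}
\Reach_T=[-\rho_T,\rho_T],\qquad
0<\rho_T\le\frac{e^TT^{K+1}}{(K+1)!},\qquad T>0.
\end{equation}
\end{enumerate}
\end{theorem}

The two fields share the matrix $A$. Thus the controlled velocity is a single
head with the value matrix $u_1B_1+u_2B_2$.

\begin{corollary}\label{cor:bounds}
Apply Theorem~\ref{thm:depth} to the machine in \textup{(F1)}, so that $n$,
$V_1$, $V_2$ and $g$ are fixed. Let $\mathcal H$ be the set of $p$ for which
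the rank condition holds at $\vartheta_p$.
\begin{enumerate}
\item[(a)] No computable function $\Z_{\ge0}\to\Z_{\ge0}$ bounds the bracket
depth for all $p\in\mathcal H$.
\item[(b)] There are no computable functions
$T,\varepsilon\colon\Z_{\ge0}\to\Q_{>0}$ such that
$[-\varepsilon(p),\varepsilon(p)]\subset\Reach_{T(p)}$ for all
$p\in\mathcal H$.
\end{enumerate}
If instead $d=2$ and $p=0$ are fixed and $\M$ varies, then the finite bracket
depths are not bounded by any computable function of $n$.
\end{corollary}

In the last assertion, all matrix entries, coefficients and frequencies lie
in $\{0,1,2\}$.

\subsection{Controllability beyond the rank condition}

Put $\tau_i\doteq4^{-i(i+1)}$ for $i\ge1$.

\begin{theorem}[Prescribed control horizons]\label{thm:time}
From a machine $\M$, one can compute matrices $A,B_1,B_2$ with entries in
$\{0,1,2\}$, a polynomial observable $g$ with values in $\R^2$, and
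trigonometric contexts $\vartheta_p$, $p\ge0$, with the following property.
Let $V_j=\mathfrak A_{A,B_j}$, $j=1,2$, and $\vartheta=\vartheta_p$. For every
$T>0$, the system is LPC in time $T$ if and only if there is $i\ge1$ such that
\[
\tau_i\le T\qquad\text{and}\qquad
\text{$\M$ never prints $i$ on input $p$.}
\]
In that case, continuous controls suffice. For no $p$ and $T$ do
piecewise-constant controls reach a neighborhood of $g(\vartheta_p)$.
\end{theorem}

The mechanism is as follows. One can move $g$ along the positive horizontal
axis only by exciting a single output mode $i$, which forces
$\int_0^Tu_2\dd t=\tau_i$. The same control $u_2$ applies $e^{\tau_i\Pi}$ to
the initial configuration of $\M$. This exponential contains the entire run
of the machine, and the motion is blocked if $i$ is printed at any step.

\begin{remark}[Linear observables]
The observable in Theorem~\ref{thm:time} is nonlinear and has zero derivative
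at $\vartheta_p$. For general NVFs this can be avoided. Append two
coordinates, initially zero, whose velocity under the $j$-th field is $L_jg$,
evaluated at the marginal of the old coordinates. By the chain rule, their
means equal $g(\mu_t)$, so the same conclusions hold for two coordinates of
the barycenter. The enlarged fields are no longer pure attention fields.
\end{remark}

\subsection{The exact complexity}

\begin{theorem}\label{thm:complete}
In the class of rational attention problems:
\begin{enumerate}
\item[(a)] the rank condition is $\Sigma^0_1$-complete, already for $N=1$;
\item[(b)] LPC restricted to $N=1$ is $\Sigma^0_1$-complete;
\item[(c)] LPC is $\Sigma^0_2$-complete, already for $N=2$;
\item[(d)] small-time LPC is $\Pi^0_3$-complete, already for $N=2$.
\end{enumerate}
In each case, hardness holds for two fixed fields and a fixed observable,
with only the context varying.
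\end{theorem}

Since the arithmetical hierarchy is strict, this limits every attempt to
complete the rank condition. Call a condition \emph{certifiable} if the
problems satisfying it can be enumerated by an algorithm; the rank condition
is an example. By~(c), every certifiable sufficient condition misses some LPC
problems, and every certifiable obstruction misses some problems which are
not LPC. Moreover, by Post's theorem, LPC cannot be decided with an oracle
for the rank condition, and small-time LPC cannot be decided with an oracle
for LPC.

\subsection{Finitely many tokens}

The use of infinitely many tokens in Theorem~\ref{thm:depth} is essential.
The standard Noetherian argument gives the following complement.

\begin{proposition}\label{prop:finite}
There is a computable function $D(n,m,s)$ such that, for any $m$ attention
fields on $\R^n$, any measure $\vartheta$ supported on $s$ points and any
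polynomial observable, the bracket depth is either infinite or at most
$D(n,m,s)$. If the matrices, the atoms and their masses are rational, the
rank condition is decidable.
\end{proposition}

\section{Pair interactions in the plane}\label{sec:plane}

Neither exponentials nor a large dimension are needed for the depth to be
noncomputable. Given integers $b\ge1$, $a_r\ge0$ and $c_r\ge1$, define a
\emph{Collatz map} of $\Z_{>0}$ by $C(bj+r)\doteq a_rj+c_r$, where $j\ge0$ and
$1\le r\le b$. Conway~\cite{Conway} proved that no algorithm decides, given
$C$ and $p$, whether $C^k(p)=1$ for some $k$. Put
\[
\mathcal K(x,x')\doteq\operatorname{Re}\sum_{r=1}^b
\frac{e^{\ii(c_rx-rx')}}{2-e^{\ii(a_rx-bx')}}.
\]
On $\R^2$, with $q=(x,y)$, let $\vartheta$ be uniform on
$[0,2\pi]\times\{0\}$. For an integer $p\ge1$, consider
\[
V_1(q)\doteq(0,\cos px),\qquad
V_2(q,\mu)\doteq\Bigl(0,\int\mathcal K(x,x')\,y'\dd\mu(x',y')\Bigr),\qquad
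g\doteq\langle y\cos x\rangle.
\]

\begin{proposition}\label{prop:plane}
The bracket depth of this system is $1+\inf\{k\ge0\colon C^k(p)=1\}$, and the
system is LPC if and only if this number is finite. Consequently, given $C$
and $p$, both the rank condition and LPC are undecidable, and the finite
depths have no computable bound.
\end{proposition}

For instance, the $3x+1$ conjecture is equivalent to the validity of the rank
condition, for every $p\ge1$, for the kernel
\[
\mathcal K(x,x')=\operatorname{Re}\left(
\frac{e^{\ii(4x-x')}}{2-e^{\ii(6x-2x')}}
+\frac{e^{\ii(x-2x')}}{2-e^{\ii(x-2x')}}\right).
\]

\section{Conclusion}

The absence of a priori bounds in the rank criterion of~\cite{GPS} is a
feature of the problem itself, already for a single attention head. An
effective quantitative version has to take more information as input, such as
the brackets which attain the rank, or restrict the class of systems, as in
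Proposition~\ref{prop:finite}. A characterization of LPC for all rational
attention problems needs at least two alternating quantifiers, and one of
small-time LPC needs three.

Our constructions use interaction operators of infinite rank. We do not know
whether the bracket depth at a trigonometric context is computably bounded
for polynomial interaction kernels, which have finite rank, or for local
polynomial vector fields.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:affine}}

Variation of constants gives $y(T)=\int_0^Tu_1(t)e^{\sigma(t)\Pi}w\dd t$.
Expanding the exponential proves~(a).

The generators are the constant field $w$ and the linear field
$y\mapsto\Pi y$, which vanishes at $0$. Two constant fields commute, and the
bracket of a constant field $c$ with the linear field is the constant field
$\Pi c$. By induction, every bracket of length $k+1\ge2$ is a multiple of the
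constant field $\Pi^kw$, and $\Pi^kw$ itself occurs. This gives the depth.
Also by induction, the state after $L$ Euler steps lies in the span of
$w,\dots,\Pi^{L-1}w$. This proves~(b).

Since $|\sigma(t)|\le T-t$, we have $|J_k(u)|\le T^{k+1}/(k+1)$. If all
$\gamma_k\ge0$, then $|\ell(y(T))|\le\rho_T$ by~(a). The constant control
$(\xi,1)$, $\xi\in[-1,1]$, gives the value $\xi\rho_T$. This proves~(c).

\subsection{Proof of Lemma~\ref{lem:head}}

Write $e^{\cos t}=\sum_{j\in\Z}I_je^{\ii jt}$. All $I_j$ are positive, as one
sees by multiplying the power series of $\exp(e^{\ii t}/2)$ and
$\exp(e^{-\ii t}/2)$. For $\theta\in\R$ and integers $b\ge1$ and $k$, termwise
integration gives
\begin{equation}\label{eq:bessel}
\int_\T e^{\cos(\theta-bt)}e^{\ii kt}\dd t=
\begin{cases}I_je^{\ii j\theta},&k=bj,\ j\in\Z,\\0,&b\nmid k.\end{cases}
\end{equation}

Integrating first in $x_0'$ and using~\eqref{eq:bessel} with $k=0$, we find
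that $\int e^{s_{vv'}}\dd x'$ equals $I_0^{d+1}$ if $v'\to v$ is an edge. It
equals $1$ otherwise. Thus the denominator in~\eqref{eq:Pi} is a positive
number depending only on $v$.

For $f=\phi_{v',\nu}$, the numerator at $(v,x)$ is the real part of
\[
E\doteq\int e^{s_{vv'}(x,x')}e^{\ii(x_0'+\nu\cdot x')}\dd x'.
\]
If there is no edge $v'\to v$, then $E=0$. For a terminal edge,
$E=I_1\prod_lI_{\nu_l}$, a positive constant. For an ordinary edge,
integration in $x_0'$ gives
\[
E=I_1e^{\ii(x_0+r\cdot x)}\prod_{l=1}^d
\int_\T e^{\cos(a_lx_l-b_lt)}e^{\ii(\nu_l-r_l)t}\dd t.
\]
By~\eqref{eq:bessel}, this vanishes unless $\nu_l=b_lj_l+r_l$ with
$j_l\in\Z$ for every $l$, that is, unless the map of the edge is defined at
$\nu$. In that case,
\[
E=I_1\Bigl(\prod_{l=1}^dI_{j_l}\Bigr)e^{\ii(x_0+\widetilde\nu\cdot x)},
\qquad\widetilde\nu_l=a_lj_l+r_l.
\]
Taking real parts completes the proof.

\subsection{Proof of Theorem~\ref{thm:depth}}

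Take the graph of $\M$ and add a terminal loop at each stop instruction. Let
$\Phi$, $A$ and $\Pi$ be as in Section~\ref{ssec:head}, with two channels $z$
and $y=q_n$. Let $B_1$ copy $z$ to $y$, and let $B_2$ copy $y$ to $y$; each
has a single nonzero entry. Let $z_p$ be the code of the initial
configuration on input $p$, and put
$\vartheta_p\doteq(\Phi,z_p,0)_\sharp\omega$.

Both lifted fields are tangent to the affine subspace
$\{(\Phi,z_p,y)\colon y\in C(\Omega)\}$. On it, the system and the observable
are
\[
\dot y=u_1\Pi z_p+u_2\Pi y,\qquad y(0)=0,\qquad
\widehat g=\int_\Omega y\dd\omega.
\]
Trajectories, Euler iterates and, by~\eqref{eq:brackets}, projected brackets
can all be computed in this subspace. Thus Lemma~\ref{lem:affine} applies,
with
\[
\gamma_k=\int_\Omega\Pi^{k+1}z_p\dd\omega,\qquad|\gamma_k|\le1.
\]

As long as the run lasts, $\Pi^kz_p$ is a positive multiple of the code of
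the configuration at step $k$, and so has mean zero. If $\M$ does not halt,
all $\gamma_k$ vanish, and (a) follows.

Suppose that $\M$ halts after $K$ steps. Then $\gamma_k=0$ for $k<K$. By
Lemma~\ref{lem:head}, $\Pi^{K+1}z_p$ is a positive multiple of the indicator
of one torus. Since the kernel of $\Pi$ is positive, $\gamma_k>0$ for all
$k\ge K$. Now (b) follows from Lemma~\ref{lem:affine} and the inequality
$\sum_{k>K}T^k/k!\le e^TT^{K+1}/(K+1)!$.

\subsection{Proof of Corollary~\ref{cor:bounds}}

By Theorem~\ref{thm:depth}, $\mathcal H$ is the set of halting inputs. A
computable bound on the depth would bound the running time on $\mathcal H$,
and running the machine for that many steps would decide membership in
$\mathcal H$. This contradicts (F1).

Given $T$ and $\varepsilon$, one can compute $k_0$ such that
$e^TT^{k+1}/(k+1)!<\varepsilon$ for all $k\ge k_0$. By~\eqref{eq:radius},
functions as in~(b) would therefore bound the running time as well.

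Finally, $n=16|S|+2$ when $d=2$. A computable bound in terms of $n$ would
contradict (F2).

\subsection{Proof of Theorem~\ref{thm:time}}

\paragraph{Step 1. The graph.}
Adding an unused counter if necessary, assume that $d\ge2$. Let $\mathsf C$
be the following machine with $d$ counters, started at instruction~1 with all
counters zero:
\begin{enumerate}
\item if $c_1=0$, go to 3; otherwise decrease $c_1$ and go to 2;
\item increase $c_2$ and go to 1;
\item if $c_2=0$, go to 5; otherwise decrease $c_2$ and go to 4;
\item increase $c_1$ and go to 3;
\item increase $c_1$ and go to 6;
\item print $c_1$ and go to 1.
\end{enumerate}
A cycle starting at instruction~1 with $(c_1,c_2)=(j,0)$ takes
$(2j+1)+(2j+1)+2=4j+4$ steps and ends with $(j+1,0)$. Hence $\mathsf C$ is at
instruction~6 exactly at the steps
\[
k_i\doteq2i(i+1)-1,\qquad i\ge1,
\]
and $c_1=i$ at step $k_i$. Note that $k_i$ is odd and $2^{k_i+1}=1/\tau_i$.

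Take the disjoint union of the graphs of $\mathsf C$ and $\M$, and add two
vertices $o,o'$ without outgoing edges. Join every print instruction of both
machines to $o$ by an edge with the rules (keep, reset, \dots, reset). Join
the print instruction of $\mathsf C$ to $o'$ by an edge with all rules equal
to ``reset''. There are no terminal edges. Put
\[
\psi_i\doteq\phi_{o,(2^i,0,\dots,0)},\qquad i\ge0.
\]
By Lemma~\ref{lem:head}, $\Pi$ still advances both machines. On a
configuration which prints $i$, it also produces a positive multiple of
$\psi_i$ and, in the case of $\mathsf C$, a positive multiple of
$\phi_{o',0}$. These additional terms, as well as the codes of halting
configurations, are annihilated by $\Pi$.

\paragraph{Step 2. The system.}
We use six channels $z,z',y_1,\dots,y_4$. In the context $\vartheta_p$, the
channel $z$ is the code of the initial configuration of $\mathsf C$, and
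$z'=1$. The channel $y_3$ is the code of the initial configuration of $\M$ on
input $p$, and $y_1=y_2=y_4=0$. On the channels, set
\[
B_1(z,z',y)\doteq(0,0,z,2z,0,0),\qquad
B_2(z,z',y)\doteq(0,0,y_1,2y_2,y_3,z').
\]
Then $\Phi$, $z$ and $z'$ do not move and, since $\Pi1=1$,
\[
\dot y_1=u_1\Pi z+u_2\Pi y_1,\quad
\dot y_2=2u_1\Pi z+2u_2\Pi y_2,\quad
\dot y_3=u_2\Pi y_3,\quad
\dot y_4=u_2.
\]
Let $\tau\doteq\int_0^Tu_2\dd t$ and $J_k=J_k(u)$. At time $T$,
Lemma~\ref{lem:affine}(a) gives
\[
y_1=\sum_k\frac{J_k}{k!}\Pi^{k+1}z,\qquad
y_2=\sum_k\frac{2^{k+1}J_k}{k!}\Pi^{k+1}z,
\]
while $y_3=e^{\tau\Pi}y_3(0)$ and $y_4=\tau$. On the torus of $o$, therefore,
\begin{equation}\label{eq:output}
y_1=\sum_{i\ge1}\alpha_iJ_{k_i}\psi_i,\qquad
y_2=\sum_{i\ge1}\frac{\alpha_iJ_{k_i}}{\tau_i}\psi_i,\qquad
y_3=\sum_{i\ge0}h_i(\tau)\psi_i.
\end{equation}
Here the numbers $\alpha_i>0$ do not depend on the control. Each $h_i$ is an
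entire function with nonnegative Taylor coefficients, and its coefficient of
$\tau^{k+1}$ is positive exactly when $\M$ prints $i$ at step $k$; also
$h_i(0)=0$. Thus
\begin{equation}\label{eq:never}
h_i(\tau_i)=0\quad\Longleftrightarrow\quad
\text{$\M$ never prints $i$ on input $p$.}
\end{equation}
All these series converge uniformly, because $\|\Pi\|=1$ and
$|J_k|\le T^{k+1}$.

\paragraph{Step 3. The observable.}
One coordinate of $\Phi$, which we call $\kappa$, is the indicator of the
torus of $o$. Another one, $\kappa'$, equals $\phi_{o',0}$. Define
\[
G\doteq\langle\kappa'y_1\rangle,\qquad
H\doteq\langle\kappa(y_1-y_2y_4)^2\rangle+\langle\kappa y_1y_3\rangle^2,\qquad
g\doteq(G^2-H^2,\,2GH).
\]
This observable is polynomial and vanishes at $\vartheta_p$. In complex
notation, $g=(G+\ii H)^2$. The $\psi_i$ are orthogonal and have the same
squared norm $c>0$. By Step~2, at time $T$ we have
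\begin{equation}\label{eq:GH}
G=\sum_{i\ge1}\beta_iJ_{k_i},\qquad
H=c\sum_{i\ge1}\alpha_i^2J_{k_i}^2\Bigl(1-\frac\tau{\tau_i}\Bigr)^2
+c^2\Bigl(\sum_{i\ge1}\alpha_iJ_{k_i}h_i(\tau)\Bigr)^2,
\end{equation}
with constants $\beta_i>0$.

\paragraph{Step 4. Necessity.}
Suppose that a control reaches $g=(\varepsilon,0)$ with $\varepsilon>0$. Then
$G\ne0$ and $H=0$. As $G\ne0$, some $J_{k_i}$ is nonzero. The first sum in $H$
vanishes and the $\tau_j$ are distinct, so
\begin{equation}\label{eq:single}
\tau=\tau_i,\qquad J_{k_i}\ne0,\qquad J_{k_j}=0\quad\text{for all }j\ne i.
\end{equation}
The second term of $H$ now gives $h_i(\tau_i)=0$. By~\eqref{eq:never}, $\M$
never prints $i$. Moreover, $\tau_i=\tau\le T$.

\paragraph{Step 5. Sufficiency.}
Suppose that $\M$ never prints $i$ and that $\tau_i\le T$. Take
$u_2\equiv\tau_i/T$, so that $\tau=\tau_i$ and $\sigma(t)=\tau_i(1-t/T)$.

We use the M\"untz distance formula \cite[Section~4.2]{BE}: for distinct
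nonnegative numbers $a,\lambda_1,\lambda_2,\dots$, the distance in $L^2(0,1)$
from $s^a$ to the span of the $s^{\lambda_l}$ is
\[
\frac1{\sqrt{2a+1}}\prod_l\frac{|\lambda_l-a|}{\lambda_l+a+1}.
\]
Since $\sum_l1/(k_l+1)<\infty$, each $s^{k_j+1}$ is at a positive distance
from the span of the $s^{k_l+1}$, $l\ne j$. Hence there are
$\theta_j\in L^2(0,1)$ with $\int_0^1\theta_j(s)s^{k_l+1}\dd s=\delta_{jl}$.
By Fubini's theorem, the continuous functions
$\Theta_j(s)\doteq\int_s^1\theta_j$ satisfy
$\int_0^1\Theta_j(s)s^{k_l}\dd s=\delta_{jl}/(k_l+1)$. A suitable multiple
$w_j$ of $t\mapsto\Theta_j(1-t/T)$ therefore satisfies
\[
J_{k_l}(w_j,u_2)=\delta_{jl}\qquad\text{for all }l\ge1.
\]
For small $\xi,\eta\in\R$, the continuous control
\[
u_1\doteq\xi w_i+\eta\Bigl(w_{i+1}-\frac{\beta_{i+1}}{\beta_i}w_i\Bigr)
\]
is admissible. In~\eqref{eq:GH}, the index $i$ contributes nothing to $H$,
because $\tau=\tau_i$ and $h_i(\tau_i)=0$. Consequently,
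\[
G=\beta_i\xi,\qquad
H=\eta^2\alpha_{i+1}^2\Bigl[c\Bigl(1-\frac{\tau_i}{\tau_{i+1}}\Bigr)^2
+c^2h_{i+1}(\tau_i)^2\Bigr].
\]
The expression in square brackets is positive. Thus $G+\ii H$ covers a closed
upper half-disc centered at $0$, and its square $g$ covers a disc.

\paragraph{Step 6. Piecewise-constant controls.}
By Step~4, it is enough to show that no control with finitely many intervals
of constancy satisfies~\eqref{eq:single}. An interval $[t',t'']$ on which $u$
is constant contributes to $J_k$ the amount
\[
u_1(t''-t')\sigma(t')^k\quad\text{if }u_2=0,\qquad
\frac{u_1}{u_2}\,\frac{\sigma(t')^{k+1}-\sigma(t'')^{k+1}}{k+1}
\quad\text{if }u_2\ne0.
\]
Grouping the terms by the value of $|\sigma|$, we obtain, for all odd $k$,
\[
(k+1)J_k=\sum_{\rho}(a_\rho k+b_\rho)\rho^k,
\]
where $\rho$ runs over a finite set of positive numbers and $a_\rho,b_\rho$ do
not depend on $k$. If all coefficients vanish, then $J_k=0$ for all odd $k$.
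Otherwise the term with the largest $\rho$ for which
$(a_\rho,b_\rho)\ne(0,0)$ dominates, and $J_k\ne0$ for all large odd $k$. As
all $k_j$ are odd, both cases contradict~\eqref{eq:single}.

\subsection{Proof of Theorem~\ref{thm:complete}}

\paragraph{Lower bounds.}
Hardness in (a) and (b) follows from Theorem~\ref{thm:depth} and (F1). Apply
Theorem~\ref{thm:time} to the machine in (F3). The system is LPC at
$\vartheta_p$ if and only if $W_p\ne\Z_{>0}$. Since $\tau_i$ decreases to
zero, it is small-time LPC if and only if $\Z_{>0}\setminus W_p$ is infinite.
This gives hardness in (c) and (d).

\paragraph{Upper bounds.}
We use standard facts of computable analysis~\cite{Weihrauch}. Integrals,
minima and maxima of computable continuous functions over cubes are
computable, uniformly in parameters. A strict inequality between computable
reals is a $\Sigma^0_1$ property, and an equality is a $\Pi^0_1$ property.

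By~\eqref{eq:brackets} and differentiation under the integral sign, each
component of $(Zg)(\vartheta)$ is an explicit finite expression. It is built
from $F_0$ by sums, products, exponentials, integration over $\Omega$ and
division by the positive softmax denominators. It is therefore computable
from $Z$ and the data. The rank condition says that
$\det\bigl((Z_1g)(\vartheta),\dots,(Z_Ng)(\vartheta)\bigr)\ne0$ for some
commutators $Z_1,\dots,Z_N$, so it is $\Sigma^0_1$.

Next, fix a rational $T>0$ and an integer $L\ge1$, and put $h\doteq T/L$. For
a control $u$, let $\bar u^k\in U$ be its average on $[kh,(k+1)h]$. Define
\[
F^0\doteq F_0,\qquad
F^{k+1}\doteq F^k+h\sum_j\bar u_j^k\widehat V_j(F^k),\qquad
\Gamma_L(\bar u)\doteq\widehat g(F^L).
\]
The map $\Gamma_L\colon U^L\to\R^N$ is continuous and computable from the
data. Both $F_t$ and $F^k$ stay in the ball of radius
$R\doteq\|F_0\|_\infty\exp(T\sum_j\|B_j\|)$. On this ball, the softmax
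denominators are at least $e^{-\|A_j\|R^2}$, so one can compute bounds and
Lipschitz constants for $\widehat V_j$ and $\widehat g$. The local error is
\[
F_{(k+1)h}-F_{kh}-h\sum_j\bar u_j^k\widehat V_j(F_{kh})
=\int_{kh}^{(k+1)h}\sum_ju_j(t)
\bigl(\widehat V_j(F_t)-\widehat V_j(F_{kh})\bigr)\dd t=O(h^2),
\]
with a computable constant independent of $u$. The discrete Gronwall
inequality yields
\begin{equation}\label{eq:euler}
|g(\mu_T^u)-\Gamma_L(\bar u)|\le C/L\qquad\text{for all }u,
\end{equation}
where $C$ is computable from $T$ and the data.

The averages $\bar u^k$ are weak-$*$ continuous in $u$. By~\eqref{eq:euler},
so is $g(\mu_T^u)$. The set of controls is convex and weak-$*$ compact, so
$\Reach_T$ is compact and connected. Every element of $U^L$ is a vector of
averages, and hence~\eqref{eq:euler} also shows that
$\operatorname{dist}(g(\vartheta)+y,\Reach_T)$ is computable from
$y\in\Q^N$, $T$ and the data.

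Since $\Reach_T$ is closed, it contains the ball of rational radius
$\varepsilon$ about $g(\vartheta)$ if and only if this distance vanishes for
all $y\in\Q^N$ with $|y|<\varepsilon$. This is a $\Pi^0_1$ property
$P(T,\varepsilon)$. As $\Reach_T$ increases with $T$, rational horizons
suffice. Thus LPC reads $\exists T\,\exists\varepsilon\,P(T,\varepsilon)$,
which is $\Sigma^0_2$, and small-time LPC reads
$\forall T\,\exists\varepsilon\,P(T,\varepsilon)$, which is $\Pi^0_3$.

If $N=1$, then $\Reach_T$ is an interval whose endpoints are computable
by~\eqref{eq:euler}. LPC means that $\min\Reach_T<g(\vartheta)<\max\Reach_T$
for some rational $T$, which is $\Sigma^0_1$.

\subsection{Proof of Proposition~\ref{prop:finite}}

Take $\Omega=\{1,\dots,s\}$, with masses $\omega_1,\dots,\omega_s$. The lifted
state is $q=(q_1,\dots,q_s)\in(\R^n)^s$. Put
\[
e^j_{ik}\doteq\langle A_jq_i,q_k\rangle,\qquad
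\pi^j_{ik}(q)\doteq\frac{\omega_k\exp e^j_{ik}}{\sum_r\omega_r\exp e^j_{ir}}.
\]
Now regard $q$, the entries of all $A_j,B_j$, and the $\pi^j_{ik}$ as
independent variables. Define vector fields $Y_1,\dots,Y_m$ by
$Y_lA_j=Y_lB_j=0$ and
\[
Y_lq_i=\sum_k\pi^l_{ik}B_lq_k,\qquad
Y_l\pi^j_{ik}=\pi^j_{ik}\Bigl(Y_le^j_{ik}-\sum_r\pi^j_{ir}Y_le^j_{ir}\Bigr).
\]
They are polynomial, have integer coefficients and depend only on $(n,m,s)$.
The embedding $q\mapsto(q,A,B,\pi(q))$ relates $\widehat V_l$ to $Y_l$, and
hence relates their brackets.

Let $\mathcal M_k$ be the module, over the polynomials with rational
coefficients, generated by the brackets of the $Y_l$ of length at most $k$.
By Hilbert's basis theorem, $\mathcal M_D=\mathcal M_{D+1}$ for some $D$. The
least such $D$ can be found with Gr\"obner bases \cite[Chapter~5]{CLO}. The
identity $[Y_l,fZ]=(Y_lf)Z+f[Y_l,Z]$ gives
$[Y_l,\mathcal M_D]\subset\mathcal M_D$, so $\mathcal M_D$ contains all
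brackets. At each point $q$, the values of all brackets of the $\widehat V_l$
thus lie in the span of those of length at most $D$. The bound on the depth
follows from~\eqref{eq:brackets}.

For rational data, let $b$ be a common denominator of the $e^j_{ik}$. The
components of $(Zg)(\vartheta)$ are then explicit rational functions of
$\exp(1/b)$ with rational coefficients. This number is transcendental, so the
rank of finitely many such vectors can be computed exactly.

\subsection{Proof of Proposition~\ref{prop:plane}}

Use the lift with $\Omega=[0,2\pi]$ and $F_0(x)=(x,0)$. On the invariant
affine subspace of maps $x\mapsto(x,y(x))$, the system has the form of
Lemma~\ref{lem:affine}, with
\[
w=\cos px,\qquad(\Pi y)(x)=\int_\T\mathcal K(x,x')y(x')\dd x',\qquad
\ell(y)=\int_\T y(x)\cos x\dd x.
\]
Expanding the geometric series, we get
\[
\mathcal K(x,x')=\sum_{k\ge1}2^{-\lceil k/b\rceil}\cos\bigl(C(k)x-kx'\bigr).
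\]
Hence $\Pi(\cos kx)=2^{-1-\lceil k/b\rceil}\cos(C(k)x)$ for $k\ge1$. It
follows that $\gamma_k\ge0$, with $\gamma_k>0$ exactly when $C^k(p)=1$.
Lemma~\ref{lem:affine} gives the formula for the depth and the criterion for
LPC. The remaining assertions follow from Conway's theorem.

\end{document}
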